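# Scalable relaxation parameters for two-step modulus-based multisplitting with coarse unknowns for $H_+$-matrix linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the worker-dependent parameters of the relaxed two-step modulus-based multisplitting method can gain. For an $H_+$-matrix, not necessarily symmetric, we give $p$ coarse unknowns workers of their own and damp these unknowns in the other splittings. Their relaxation parameters are computed from a $p\times p$ box-constrained problem with a fixed matrix. A given bound on the initial error is then reduced by a factor $\epsilon$ in $O(\tau\log(2\tau)\log(1/\epsilon))$ iterations and $O(\log(1/\epsilon))$ coarse problems. Here $\tau$ bounds the inverse of the scaled comparison matrix *with the coarse rows and columns deleted*. For the five-point problem on an $m\times m$ grid with $\ell\le m^2/4$ consecutive blocks and at most $\ell$ coarse unknowns, red–black diagonal splittings need order $m/\sqrt\ell$ iterations, up to logarithms. For such splittings, no choice of relaxation parameters improves this order in the worst case. The iteration counts exclude the work of forming and solving the coarse problems.

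**Keywords** Linear complementarity problem · Relaxation · Multisplitting · Scalability · $H_+$-matrix

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
Large sparse instances come from obstacle, contact and optimal stopping problems (Cottle et al. 1992).

Bai (2010) applied matrix splittings to the equivalent modulus equation
$$(\Omega+M)x=(\Omega-M)|x|-\gamma q,\qquad z=(x+|x|)/\gamma, \tag{1}$$
where $\Omega$ is positive diagonal and $\gamma>0$. Bai and Zhang (2013) gave a parallel multisplitting version, and Zhang (2015) gave a two-step version. Kumar et al. (2026) review the later developments.

Zhang et al. (2024) equipped worker $i$ at step $k$ with a relaxation parameter $\lambda^{(k,i)}$, and left its optimal choice open. Their experiments use one constant value and save 17–48% of the time, but the order of the iteration count is unchanged. For the five-point problem the count grows from 7351 to 29052 when the mesh is halved. It grows further, to 33935, when 512 workers replace one.

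Removing this growth is the problem of scalability. The global two-level and multilevel rate estimates known to us rely on energy minimization, and hence on symmetry. See Tai (2003), Badea et al. (2003), Park (2020) and the recent sharp estimates in arXiv:2612.49630. Yang and Cai (2011) observed scalability numerically for a two-grid semismooth Newton method. Outside the splitting framework, Vladu (2025) solves symmetric $M$-matrix problems with $\tilde O(n^{1/3})$ linear systems. We know of no published global scalability estimate for general $H_+$-matrices, the usual class in multisplitting theory.

In this paper we show that relaxation parameters can carry a coarse correction, once a few unknowns have workers of their own. Section 2 gives the parameter rule, and Sects. 3 and 4 prove the following results.

- For every $H_+$-matrix and every $q$, the global rate is governed by the submatrix left after deleting the coarse unknowns (Theorem 7). The coarse matrix depends neither on $q$ nor on the active set.
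- For every $H_+$-matrix, the number of coarse unknowns needed is bounded by a smoothed count of the slow eigenvalues, times $O(\log n)$ (Theorem 8).
- For the three examples of Zhang et al. (2024), the iteration count is bounded in terms of $n/\ell$ and the accuracy alone. For the five-point problem, red–black diagonal splittings give order $\sqrt{n/\ell}$, up to logarithms (Theorem 10).
- For diagonal splittings that are constant on each colour, the five-point bound and the general bound are sharp up to logarithms. This holds even against parameters chosen with knowledge of the solution (Theorem 11).

The key step is Lemma 5: a linear coarse correction that ignores the complementarity constraints still essentially halves the coarse error bound, provided it is confined to a box.

Several ingredients have precedents. Subdomain-wise step lengths appear in Bridson and Greif (2006). Schur complements on coarse points belong to reduction multigrid (Ries et al. 1983). Box-confined steps are used in multilevel trust-region methods (Gratton et al. 2008) and in matrix scaling (Cohen et al. 2017). Theorem 8 is close to the hitting-time results of Avena and Gaudillière (2018) and to ridge leverage sampling (Alaoui and Mahoney 2015).

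We use the following notation and standard facts (Berman and Plemmons 1994; Cottle et al. 1992).

- $e$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\rho(\cdot)$ is the spectral radius.
- Inequalities and absolute values are entrywise, and $x_\pm=(|x|\pm x)/2$.
- $\operatorname{clip}_a$ projects each component onto $[-a,a]$.
- $D_M$ is the diagonal part of $M$. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{jj}|$ and off-diagonal entries $-|m_{jk}|$.
- $M$ is an $H_+$-matrix if its diagonal is positive and $\langle M\rangle$ is a nonsingular $M$-matrix. The LCP then has a unique solution $z^*$, and $\langle M\rangle\Pi e\ge0$ for some positive diagonal $\Pi$.
- If $|Tu-Tv|\le P|u-v|$ for all $u,v$, with $P\ge0$ and $\rho(P)<1$, then $T$ has a unique fixed point.

## 2 New method

Let $M$ be an $H_+$-matrix. Replace $M,q,z$ by $\Pi^{-1}D_M^{-1}M\Pi$, $\Pi^{-1}D_M^{-1}q$ and $\Pi^{-1}z$. The methods below are invariant under this scaling when $\Omega$ and the splittings are scaled like $M$. We may therefore assume
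$$M=I-B,\qquad b_{jj}=0,\qquad |B|e\le e,\qquad \rho(|B|)<1 .$$
We take $\gamma=2$, so that $z=x_+$. Equation (1) becomes
$$\Phi(x):=Mx_++q-\Omega x_-=0,$$
and its solution is $x^*=z^*-\Omega^{-1}(Mz^*+q)$.

We first recall the relaxed method. Worker $i$ has two splittings $M=F_i^{(s)}-G_i^{(s)}$, $s=1,2$, and a nonnegative diagonal weight $E_i$, with $\sum_iE_i=I$.

**Method 1** (Zhang et al. 2024, in residual form) For $k=0,1,\dots$, compute
$$\begin{cases}
x^{(k+\frac13,i)}=x^{(k)}-2(\Omega+F_i^{(1)})^{-1}\Phi(x^{(k)}),\\
x^{(k+\frac23,i)}=x^{(k+\frac13,i)}-2(\Omega+F_i^{(2)})^{-1}\Phi(x^{(k+\frac13,i)}),\\
x^{(k+1)}=x^{(k)}+\sum_i\lambda^{(k,i)}E_i\big(x^{(k+\frac23,i)}-x^{(k)}\big).
\end{cases}$$

Now choose a set $C$ of $p$ *coarse* indices, and let $N$ be its complement. Write $I_C$ and $I_N$ for the corresponding diagonal projections. Except in Theorem 11, we always have
$$\tfrac12I\le\Omega\le I,\qquad \Omega_{jj}=1\quad(j\in C).$$

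Each $j\in C$ has a *coarse worker*. Its weight is the projection onto coordinate $j$, and it uses $F^{(1)}=F^{(2)}=\Omega$. Let $d_j(x)$ be the increment in coordinate $j$ produced by its two half-steps from $x$.

There are also $\ell$ *ordinary workers*, whose weights sum to $I_N$. Unless stated otherwise, they use
$$\Omega=I,\qquad F_i^{(1)}=I-L_i+\Big(\frac2\beta-2\Big)I_C,\qquad F_i^{(2)}=I-U_i+\Big(\frac2\beta-2\Big)I_C, \tag{2}$$
with a small $\beta>0$. Here $L_i$ and $U_i$ are obtained from the strictly lower and upper triangular parts of $B$ by setting any entries to zero, including all entries in coarse rows and columns. These splittings are $H$-compatible. On $N$ they include the Jacobi splitting and the symmetric Gauss–Seidel multisplitting of Zhang et al. (2024).

Fix numbers
$$\tau\ge\max\{1,\|(I-|B_{NN}|)^{-1}\|\},\qquad \kappa\ge\max\{\tau,\|(I-|B|)^{-1}\|\},$$
and put
$$W=B_{CC}+B_{CN}M_{NN}^{-1}B_{NC}.$$
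Thus $I-W$ is the Schur complement of $M$ on $C$.

**Method 2** Take $x^{(0)}$ with $d_j(x^{(0)})\ne0$ for all $j\in C$, a bound $\varepsilon_0\ge\|x^{(0)}-x^*\|$, and an integer $\nu\ge1$. Set $\xi=x_C^{(0)}$ and $\varepsilon=\varepsilon_0$. Repeat the following cycle.

1. Perform $\nu+1$ iterations of Method 1. The ordinary workers take $\lambda^{(k,i)}=0$ in the first iteration and $\lambda^{(k,i)}=1$ in the others. In each iteration, the worker of $j\in C$ takes the parameter
$$\frac{\xi'_j-x_j^{(k)}}{d_j(x^{(k)})}.$$
Here $\xi'$ is any vector with $\|\xi'-\xi\|\le\beta\varepsilon$ for which all $d_j(x^{(k+1)})$ are nonzero.

2. For the current iterate $x$, put $r=\Phi(x)$ and choose either
$$\text{(a)}\quad g=r_C+B_{CN}M_{NN}^{-1}r_N\qquad\text{or}\qquad\text{(b)}\quad g=r_C .$$
Compute $\tilde c$ with $\|\tilde c-c\|\le\varepsilon/18$, where
$$c=\operatorname{clip}_{\varepsilon/2}(Wc+g). \tag{3}$$

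3. Set $\xi=x_C-\tilde c$ and replace $\varepsilon$ by $2\varepsilon/3$.

We write $\sigma=\tau$ in variant (a) and $\sigma=\kappa$ in variant (b). Three comments are in order.

- The iterates are those of Method 1 for a fixed multisplitting. Steps 2 and 3 only select parameters.
- In variant (b), a cycle gathers $p$ numbers and returns $p$ numbers. Variant (a) also applies a fixed $p\times n$ matrix to the residual.
- An implementation would use the limit $\beta=0$, in which ordinary workers leave $x_C$ untouched and $x_C=\xi$ is assigned directly. No condition on $d_j$ is then needed, and all estimates below remain valid. We keep $\beta>0$ so that the results apply to Method 1 itself.

## 3 Convergence analysis

We begin with four lemmas. Put $\hat x=x_+-\Omega x_-$. Then $\hat x_C=x_C$ and $\hat x_+=x_+$, and
$$\Phi(x)=\hat x-B\hat x_++q,\qquad \tfrac12|x-y|\le|\hat x-\hat y|\le|x-y|. \tag{4}$$
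In particular, $\|\Phi(x)-\Phi(y)\|\le2\|x-y\|$. The Neumann series and $|B|e\le e$ give
$$|M_{NN}^{-1}|\le(I-|B_{NN}|)^{-1},\qquad (I-|B_{NN}|)^{-1}|B_{NC}|e\le e. \tag{5}$$

**Lemma 3**

(i) *For each $\xi$ there is a unique $y=y(\xi)$ with $y_C=\xi$ and $\Phi(y)_N=0$. It satisfies $\|\hat y-\hat x^*\|\le\|\xi-x_C^*\|$.*

(ii) *Equation (3) has a unique solution, which is $\kappa$-Lipschitz in $g$. The solutions for variants* (a) *and* (b) *differ by at most $\kappa\|r_N\|$.*

*Proof* (i) By (4), the equation is $\hat y_N=(B\hat y_+-q)_N$. It has a unique solution because $\rho(|B_{NN}|)<1$. Subtracting the equation for $x^*$ gives
$$|\hat y_N-\hat x_N^*|\le|B_{NN}||\hat y_N-\hat x_N^*|+|B_{NC}||\xi-x_C^*|,$$
and the bound follows from (5).

(ii) Let $\overline W$ be defined like $W$, with $|B|$ in place of $B$. Then $|W|\le\overline W$. The matrix $I-\overline W$ is a Schur complement of a nonsingular $M$-matrix, so $\rho(\overline W)<1$. Hence (3) is uniquely solvable, and the solutions for $g$ and $g'$ satisfy
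$$|c-c'|\le(I-\overline W)^{-1}|g-g'| .$$
The $CC$ and $CN$ blocks of $(I-|B|)^{-1}$ are
$$(I-\overline W)^{-1}\quad\text{and}\quad(I-\overline W)^{-1}|B_{CN}|(I-|B_{NN}|)^{-1}.$$
Both have norm at most $\kappa$, which proves the two estimates. □

**Lemma 4** *Suppose that $\sum_k|b_{jk}b_{kj}|/\Omega_{kk}<1$ for all $j\in C$. This always holds if $\Omega=I$. Then, for every fixed $x_N$, all $d_j(x)$ are nonzero for almost every $x_C$.*

*Proof* The first half-step of a coarse worker is $x'=x_+-\Omega^{-1}(Mx_++q)$, and
$$d_j(x)=(Bx'_+-q)_j-x_j .$$
As a function of $x_j$, the first term has Lipschitz constant at most $\sum_k|b_{jk}b_{kj}|/\Omega_{kk}$. So $d_j$ is continuous and strictly decreasing in $x_j$, and its zero set is null by Fubini's theorem. For $\Omega=I$, the sum equals $(|B|^2)_{jj}\le\rho(|B|)^2<1$. □

Since $x_N^{(k+1)}$ does not depend on $\xi'$, almost every $\xi'$ in the prescribed box is admissible in Step 1. Likewise, for each $x^{(0)}_N$, almost every $x_C^{(0)}$ is admissible.

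**Lemma 5** *Let $r=\Phi(x)$, and suppose that $\|x_C-x_C^*\|\le\varepsilon+\eta$ and $\tau\|r_N\|\le\eta$. Then the solution of (3) in variant* (a) *satisfies*
$$\|x_C-c-x_C^*\|\le\varepsilon/2+\eta .$$

*Proof* Put $\delta=\hat x-\hat x^*$ and $a=\varepsilon/2+\eta$. There is a diagonal $\Theta$ with $0\le\Theta\le I$ and $\hat x_+-\hat x_+^*=\Theta\delta$. By (4),
$$\delta=B\Theta\delta+r. \tag{6}$$
Define $u$ by $u_C=c$ and $u_N=M_{NN}^{-1}(r_N+B_{NC}c)$. By (5), $\|u\|\le a$. Moreover,
$$u_N=(Bu+r)_N,\qquad u_C=\operatorname{clip}_{\varepsilon/2}\big((Bu+r)_C\big).$$
Let $f=\delta-u$ and
$$v=\delta-(Bu+r)=B\big(\Theta f-(I-\Theta)u\big).$$

We claim that
$$|f_j|\le\max\{|v_j|,a\}\quad\text{for every } j. \tag{7}$$
If $j\in N$, or if the clipping is inactive at $j$, then $f_j=v_j$. If $j\in C$ and $\delta_j-v_j>\varepsilon/2$, then $f_j=\delta_j-\varepsilon/2$, so $v_j<f_j\le a$. The remaining case is symmetric. This proves (7).

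Put $h=(|f|-ae)_+$. Each component of $\Theta f-(I-\Theta)u$ is a convex combination of $f_j$ and $-u_j$, so its modulus is at most $a+h_j$. Hence $|v|\le ae+|B|h$, and (7) gives
$$0\le h\le|B|h .$$
Since $\rho(|B|)<1$, we get $h=0$. Finally, $f_C=x_C-c-x_C^*$. □

**Lemma 6** *Use the splittings (2), with*
$$\nu=\lceil\tau\ln(21\sigma)\rceil,\qquad \beta\le\frac1{648\sigma}. \tag{8}$$
*If a cycle starts with*
$$\|\xi-x_C^*\|\le\varepsilon,\qquad\|x-x^*\|\le4\varepsilon, \tag{9}$$
*then Step 1 ends with*
$$\|x-y(\xi)\|\le\frac{\varepsilon}{36\sigma}. \tag{10}$$

*Proof* Let $L$ stand for $L_i$ or $U_i$. A half-step $x\mapsto x'$ of an ordinary worker reads
$$\big((2I-L)x'\big)_N=\big((B-L)x+B|x|-2q\big)_N,\qquad x'_C=(1-\beta)x_C+\beta(Bx_+-q)_C .$$
Since $|B-L|=|B|-|L|$, the difference $f$ of two inputs and the difference $f'$ of their outputs satisfy
$$|f'_N|\le(P|f|)_N,\qquad P=(2I-|L|)^{-1}(2|B|-|L|)\ge0,\qquad Pe\le e. \tag{11}$$
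Thus each half-step is nonexpansive, and it fixes $x^*$. After each iteration $\|x_C-\xi\|\le\beta\varepsilon$. It follows that $\|x-x^*\|\le4\varepsilon$ and $\|\Phi(x)\|\le8\varepsilon$ throughout Step 1.

Consider now the last $\nu$ iterations, and put $y=y(\xi)$ and $f=x-y$. Since $x'_C=x_C-\beta\Phi(x)_C$, the input of every half-step satisfies $\|f_C\|\le9\beta\varepsilon$. A half-step applied to $y$ leaves $y_N$ unchanged, so (11) applies to $f$.

Let $h_N=(I-|B_{NN}|)^{-1}e$ and $h_C=0$. Then $e\le h_N\le\tau e$, and
$$(Ph)_N=h_N-2(2I-|L_{NN}|)^{-1}e\le h_N-e\le(1-1/\tau)h_N .$$
So a bound $|f_N|\le\alpha h_N+9\beta\varepsilon e$ passes through a half-step with $\alpha$ replaced by $(1-1/\tau)\alpha$. The weighted combination of the workers preserves this bound.

Lemma 3(i) and (4) give $\|y-x^*\|\le2\varepsilon$, so we may start with $\alpha=6\varepsilon$. At the end,
$$\|f\|\le6\varepsilon\tau\exp(-2\nu/\tau)+9\beta\varepsilon\le\frac{6\varepsilon}{441\sigma}+\frac{\varepsilon}{72\sigma}\le\frac{\varepsilon}{36\sigma}. \qquad\square$$

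We can now prove the main theorem.

**Theorem 7** *Let $M$ be an $H_+$-matrix, scaled as in Sect. 2, and let $q$ and $C$ be arbitrary. Run Method 2 with (2) and (8). After $j$ cycles, that is, after $j(\nu+1)$ iterations,*
$$\|z-z^*\|\le2\,(2/3)^j\varepsilon_0. \tag{12}$$
*Hence, for $0<\epsilon\le1/2$, the accuracy $\epsilon\varepsilon_0$ is reached after $O(\log(1/\epsilon))$ coarse problems and*
$$O\big(\tau\log(2\sigma)\log(1/\epsilon)\big)$$
*iterations, with absolute constants. In variant* (a)*, this bound depends on the problem only through $\tau$.*

*Proof* We show by induction that every cycle starts with (9). This is clear for the first cycle.

Assume (9), so that (10) holds at the end of Step 1. Since $\Phi(y(\xi))_N=0$, we have $\|r_N\|\le\varepsilon/(18\sigma)$. Lemma 5 therefore applies with $\eta=\varepsilon/18$. By Lemma 3(ii), using variant (b) changes $c$ by at most $\varepsilon/18$. The inexact solution of (3) adds at most the same amount. So the new target satisfies
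$$\|\xi_{\rm new}-x_C^*\|\le\frac\varepsilon2+\frac{3\varepsilon}{18}=\frac{2\varepsilon}3 .$$
By Lemma 3(i), (4) and (10), the current iterate satisfies
$$\|x-x^*\|\le2\varepsilon+\frac\varepsilon{36}\le4\cdot\frac{2\varepsilon}3,\qquad \|z-z^*\|\le\varepsilon+\frac\varepsilon{36}\le2\cdot\frac{2\varepsilon}3 .$$
This gives (9) for the next cycle, and also (12). □

It remains to see how small $\tau$ can be made. For $t\ge1$, define
$$n_t=\operatorname{tr}\big(I+t(I-|B|)\big)^{-1}=\sum_{j=1}^n\frac1{1+t(1-\mu_j)},$$
where the $\mu_j$ are the eigenvalues of $|B|$. This is a smoothed count of the eigenvalues within $1/t$ of $1$.

**Theorem 8** *For every $H_+$-matrix and every $t\ge1$, there is a set $C$ with*
$$p\le8\lceil\log_2(4n)\rceil\,n_t$$
*for which one may take $\tau=t$. In particular, at most $\ell$ coarse unknowns suffice for*
$$\tau=\max\Big\{1,\ \frac{8\lceil\log_2(4n)\rceil}{\ell}\operatorname{tr}(I-|B|)^{-1}\Big\}.$$

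*Proof* Put $A=(1+1/t)I-|B|$ and $Z=A^{-1}$, so that $\operatorname{tr}Z=tn_t$. For a set $C$, let $Z_C$ be $A_{NN}^{-1}$ extended by zeros. By the Neumann series, $0\le Z_C\le Z$, and $Z_C$ decreases as $C$ grows.

For $j\in C$, let $\psi_C^j$ be the vector that equals $1$ at $j$, vanishes on $C\setminus\{j\}$, and satisfies $(A\psi_C^j)_N=0$. As in (5), $\psi_C^j\ge0$ and $\sum_{j\in C}\psi_C^j\le e$.

For $j\notin C$, column $j$ of $Z_C$ vanishes on $C$ and is annihilated by the rows of $A$ outside $C\cup\{j\}$. It therefore equals $(Z_C)_{jj}\psi_{C\cup\{j\}}^j$.

Now put each $j$ into $C$ independently, with probability $\pi_j=4Z_{jj}/(t+4Z_{jj})$. Then $\mathbb E|C|\le4n_t$ and $(1-\pi_j)Z_{jj}=t\pi_j/4$. The vector $\psi_{C\cup\{j\}}^j$ is independent of the event $j\in C$, so
$$\mathbb E\,Z_Ce\le\sum_j(1-\pi_j)Z_{jj}\,\mathbb E\,\psi_{C\cup\{j\}}^j=\frac t4\,\mathbb E\sum_{j\in C}\psi_C^j\le\frac t4e .$$
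By Markov's inequality, each component of $Z_Ce$ exceeds $t/2$ with probability at most $1/2$.

Replace $C$ by the union of $k=\lceil\log_2(4n)\rceil$ independent samples. By monotonicity, $Z_Ce\le(t/2)e$ then fails with probability at most $n2^{-k}\le1/4$. Also, $|C|>8kn_t$ has probability at most $1/2$. So some set has both properties.

For this set, $h=A_{NN}^{-1}e$ satisfies $(I-|B_{NN}|)h=e-h/t\ge e/2$. Hence $(I-|B_{NN}|)^{-1}e\le2h\le te$. The last assertion follows from $Z\le(I-|B|)^{-1}$. □

**Remark 1** The box in (3) is essential, and the factor $1/2$ in Lemma 5 is optimal for corrections that use only $M$, $r$ and $\varepsilon$. Take $n=p=2$, $b_{12}=b_{21}=\mu\in(0,1)$ and $r=(1-\mu)\varepsilon e$. Equation (6) gives $\delta=\varepsilon e$ if $\Theta=I$, and $\delta=(1-\mu)\varepsilon e$ if $\Theta=0$. Both cases occur for suitable $q$ and $x$. Every such correction leaves an error of at least $\mu\varepsilon/2$ in one of them. In the second case, the unconfined correction $M^{-1}r$ multiplies the size of the error by $\mu/(1-\mu)$.

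**Remark 2** We comment on the data that Method 2 requires.

- By (4) and (6), one may take $\varepsilon_0=2\kappa\|\Phi(x^{(0)})\|$. Overestimating the initial error by a factor $K$ costs $O(\log K)$ extra cycles.
- The matrix $W$ is computed once and serves every $q$.
- $W$ may be localized. Keeping $k$ terms of the Neumann series of $M_{NN}^{-1}$ changes $W$ by at most $\||B_{NN}|^ke\|\le\tau\exp(-k/\tau)$. For $k\ge\tau\ln(18\kappa\tau)$, Lemma 3(ii) shows that $c$ changes by at most $\varepsilon/36$, which Step 2 allows.

## 4 Model examples and lower bounds

This section gives proved iteration counts; no numerical experiments are reported. The first three examples are those of Zhang et al. (2024). They live on the grid $\{1,\dots,m\}^2$, numbered row by row, with $n=m^2$ and $\Pi=I$. Neighbours outside the grid are omitted.

**Example 1** $B$ gives weight $1/4$ to each of the four nearest neighbours.

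**Example 2** $B$ gives weight $1/4$ to each of the offsets $(\pm1,0)$, $(0,1)$ and $(0,2)$.

**Example 3** $B$ gives weight $3/8$ to $(-1,0)$ and $(0,-1)$, and weight $1/8$ to $(1,0)$ and $(0,1)$.

**Example 4** Here $n=\ell(w+1)$, $b_{j,j-1}=1$, and all other entries of $B$ vanish. The indices form $\ell$ consecutive blocks of length $w+1$, and the first index of each block is coarse. Then $\|(I-B_{NN})^{-1}\|=w$, and we take $\tau=w$.

The *colour* of a node is the parity of the sum of its coordinates.

**Lemma 9** *In Examples 1–3, let $C$ consist of the nodes whose coordinates are both divisible by an integer $H\ge2$. Then one may take $\tau=8H^2\ln(2H)$.*

*Proof* Let $b_v$ be the weight of the offset $v$, and put $\varphi(\alpha)=\sum_vb_v\exp(\mathrm i\alpha\cdot v)$. Let $\alpha=2\pi k/H$, where $k$ runs over the nonzero integer vectors with $-H/2<k_1,k_2\le H/2$. In all three examples,
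$$\operatorname{Re}(1-\varphi(\alpha))\ge\tfrac12\big(\sin^2\tfrac{\alpha_1}2+\sin^2\tfrac{\alpha_2}2\big)\ge\frac{2(k_1^2+k_2^2)}{H^2}.$$
On $\mathbb Z^2$, define
$$h(j)=\sum_\alpha\frac{1-\exp(\mathrm i\alpha\cdot j)}{1-\varphi(\alpha)} .$$
This function is real and periodic, and it vanishes on $H\mathbb Z^2$. At all other points, $h(j)-\sum_vb_vh(j+v)=1$. So its minimum is attained on $H\mathbb Z^2$, and $h\ge0$. Also,
$$h\le H^2\sum_k\frac1{k_1^2+k_2^2}\le H^2\sum_{1\le l\le H/2}\frac{8l}{l^2}\le8H^2\ln(2H).$$
Restricting to $N$ drops nonnegative terms from $\sum_vb_vh(j+v)$. Hence $(I-B_{NN})h_N\ge e$, which proves the bound. □

For Example 1 we also consider diagonal splittings. Let $N_1$ and $N_2$ be the colour classes of $N$, and put
$$\theta=\frac1{4\sqrt\tau},\qquad\frac1\omega=\frac12+\theta .$$
Take $\Omega_{jj}=1/\omega$ for $j\in N$. Define the splittings of all ordinary workers by
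$$2(\Omega+F_i^{(s)})^{-1}=\omega I_{N_s}+\beta(I-I_{N_s}),\qquad s=1,2. \tag{13}$$
In the limit $\beta=0$, the two half-steps form a red–black sweep of projected SOR (Cryer 1971). The size of $2-\omega$ is the one suggested by the linear theory of Young (1971).

**Theorem 10** *Let $1\le\ell\le n/4$ and $H=\lceil m/\sqrt\ell\rceil$. Take $C$ and $\tau$ from Lemma 9, so that $p\le\ell$. Method 2 satisfies (12) in each of the following cases.*

(i) *Examples 1–3, with (2) and (8).*

(ii) *Example 1, with (13), $\nu=\lceil K\sqrt\tau\ln(2\sigma)\rceil$ and $\beta\le81^{-\nu}/(360\sigma)$, where $K$ is an absolute constant.*

*In variant* (a)*, a cycle has $O(H^2\log^2H)$ iterations in case* (i) *and $O(H\log^{3/2}H)$ iterations in case* (ii)*.*

*Proof* Case (i) follows from Theorem 7 and Lemma 9.

In case (ii), the sum in Lemma 4 is at most $1/2$, so the method is well defined. The proof of Theorem 7 uses the splittings only through the implication from (9) to (10). We prove this implication, first for $\beta=0$. The constants $K_1,K_2,\dots$ are absolute.

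*One sweep.* Let $y=y(\xi)$, $\Gamma=B_{N_2N_1}$ and $\phi=(\Omega y_-)_N\ge0$. Let $a$ and $b$ be the parts of $z-y_+$ on $N_1$ and $N_2$. Primes denote values after one sweep. The sweep satisfies
$$\frac{a'-a}\omega+a-\Gamma^Tb+\phi_1=v_1,\qquad\frac{b'-b}\omega+b-\Gamma a'+\phi_2=v_2, \tag{14}$$
where $v=(x'_N)_-/\omega\ge0$ and $v^Tz'_N=0$. Since $z\ge0$ and $y_+\ge0$, the four numbers
$$v_1^T(a'-a),\qquad v_1^Ta',\qquad v_2^T(b'-b),\qquad v_2^Tb'$$
are nonpositive. Define
$$Q(a,b)=\tfrac12\|a\|_2^2+\tfrac12\|b\|_2^2-b^T\Gamma a,\qquad \mathcal E=Q+\phi_1^Ta+\phi_2^Tb,$$
$$Y=\tfrac14\big(\|b\|_2^2-\|a\|_2^2\big)+\tfrac\theta2\big(\|a\|_2^2+\|b\|_2^2\big),\qquad\Delta=\|a'-a\|_2^2+\|b'-b\|_2^2 .$$
Note that $\mathcal E-Q=\phi^Tz_N\ge0$.

Multiplying the equations (14) by $a'-a$ and $b'-b$ and adding gives
$$\mathcal E'\le\mathcal E-\theta\Delta. \tag{15}$$
Next multiply them by $a'$ and $b'$. Using $2a^Ta'=\|a\|_2^2+\|a'\|_2^2-\|a'-a\|_2^2$, and the same identity for $b$, we obtain
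$$\mathcal E'+Q(a',b)+Y'-Y\le\big(\tfrac14-\tfrac\theta2\big)\Delta\le\tfrac14\Delta. \tag{16}$$

*Decay.* By symmetry, $\|M_{NN}^{-1}\|_2\le\tau$, so $\|\Gamma\|_2\le1-1/\tau$. Hence
$$Q\ge\tfrac12(\|a\|_2-\|b\|_2)^2,\qquad Q\ge\frac{\|a\|_2^2+\|b\|_2^2}{2\tau}.$$
These bounds imply $\big|\|b\|_2^2-\|a\|_2^2\big|\le2\sqrt{2\tau}\,Q$, and therefore $-\frac34Q\le4\theta Y\le Q$. So $V=\mathcal E+4\theta Y$ satisfies $\mathcal E/4\le V\le2\mathcal E$. Adding $4\theta$ times (16) to (15) yields
$$V'\le V-4\theta\mathcal E'\le V-2\theta V' .$$

A sweep fixes $y$ and has an absolute Lipschitz constant in the Euclidean norm. Thus (16) bounds $\mathcal E$ after the first sweep by $K_1\|x^{\rm start}-y\|_2^2$. The final value of $x-y$ is a linear function of the last two values of $(a,b)$, with norm bounded by an absolute constant. For $\nu\ge2$, it follows that
$$\|x-y\|_2\le K_2\sqrt\tau\,(1+2\theta)^{-\nu/2}\|x^{\rm start}-y\|_2 .$$

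*Maximum norm.* The final value at a node depends only on starting values within distance $2\nu$. We may replace all other starting values by those of $y$. By (9) and Lemma 3(i), the Euclidean starting error is then at most $6\varepsilon(4\nu+1)$. Hence
$$\|x-y\|\le K_3\,\nu\sqrt\tau\,(1+2\theta)^{-\nu/2}\varepsilon\le\frac\varepsilon{72\sigma}$$
for a sufficiently large absolute $K$, because $\sigma\ge\tau$.

*Positive $\beta$.* Every half-step of an ordinary worker is $3$-Lipschitz in the maximum norm and fixes $x^*$. So all vectors it produces stay within $4\cdot9^\nu\varepsilon$ of $x^*$. Each half-step therefore differs from its $\beta=0$ version by at most $8\cdot9^\nu\beta\varepsilon$. The coarse values are reset to within $\beta\varepsilon$ of $\xi$ after every iteration. Summing a geometric series, the two final iterates differ by at most $5\cdot81^\nu\beta\varepsilon\le\varepsilon/(72\sigma)$. This proves (10). □

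The next theorem limits what any choice of parameters can do. It adapts the finite propagation argument familiar from first-order optimization (Nesterov 2004).

**Theorem 11** *Consider Method 1 with $0$–$1$ weights. Let the ordinary workers own $\ell$ intervals of consecutive indices, from which $p$ coarse unknowns have been removed. Suppose that $\Omega$ and the ordinary $F_i^{(s)}$ are diagonal, and that each is constant on each colour class of $N$. Put*

(i) *$w=\lfloor m/\lceil\sqrt{\ell+p}\,\rceil\rfloor$ for Example 1, with any set $C$;*

(ii) *$w=m$ for Example 1, if $p=0$ and the intervals consist of whole grid rows;*

(iii) *$w=\tau$ for Example 4, with its given blocks.*

*If $w\ge4$, there is a $q$ with $\|x^*\|=1$ and $x_C^*=0$ that has the following property. For every $x^{(0)}$ vanishing on $N$ and all real parameters $\lambda^{(k,i)}$,*
$$\|z^{(k)}-z^*\|\ge1/7\qquad\text{whenever }k<w/8 .$$

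*Proof* In case (i), mark the coarse nodes and the first node of every interval except the first. There are fewer than $\ell+p$ marked nodes, while the grid contains at least $\ell+p$ disjoint squares of side $w$. Let $\Sigma$ be such a square with no marked node. In case (ii), let $\Sigma$ be the whole grid. In case (iii), let $\Sigma$ be the non-coarse part of one block, regarded as a single row. In every case, each row of $\Sigma$ belongs to one ordinary worker.

Let $u$ equal $l/w$ in the $l$th column of $\Sigma$, and let it vanish outside $\Sigma$. Put $q=-Mu$. Then $x^*=z^*=u$.

Define the *depth* of a node as its maximum-norm distance from the complement of $\Sigma$ in $\mathbb Z^2$, or in $\mathbb Z$ for case (iii). The vector $q$ is constant on the nodes of depth greater than $1$.

We claim that, at depth greater than $2k$, the value of $x^{(k)}$ depends only on the row and the colour. This holds for $k=0$. A half-step uses only a node and its nearest neighbours, with coefficients that depend only on the colour. So $x^{(k+1/3,i)}$ has the property at depth greater than $2k+1$, and $x^{(k+2/3,i)}$ has it at depth greater than $2k+2$. The owner $i$, and with it $\lambda^{(k,i)}$, is determined by the row. This proves the claim.

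Take the two nodes in a middle row of $\Sigma$ and in the columns $\lceil w/4\rceil$ and $\lceil w/4\rceil+2\lfloor w/4\rfloor$. They have the same colour and depth at least $w/4$. Hence $z^{(k)}$ takes the same value at both when $k<w/8$. The values of $z^*$ there differ by $2\lfloor w/4\rfloor/w\ge2/7$, so one of the two errors is at least $1/7$. □

The splittings (13) and the Jacobi case of (2) belong to the class in Theorem 11. Moreover, almost every $x_C^{(0)}\in[-1,1]^p$ is admissible for Method 2 with $\varepsilon_0=1$. Within this class we obtain three conclusions.

- For Example 1 with $p\le\ell$, the best worst-case number of iterations for an eightfold error reduction is of order $m/\sqrt\ell$, up to a factor $O(\log^{3/2}H)$.
- With strips and no coarse unknowns, order $m$ iterations are necessary, however many strips are used and however their parameters are chosen.
- For general $H_+$-matrices, the bound $O(\tau\log(2\tau))$ of Theorem 7 is sharp up to the logarithm. In particular, the square root gained in Theorem 10(ii) is not available in general.

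## 5 Conclusions

With a few single-unknown workers, the parameters of the relaxed two-step multisplitting method can perform a coarse correction. The resulting method converges globally for every $H_+$-matrix LCP, at a rate determined by the matrix with the coarse unknowns deleted. On the three standard examples, its iteration count stays bounded when the load per worker is fixed. For the five-point problem with red–black diagonal splittings, the optimal count is of order $m/\sqrt\ell$, up to logarithms.

The upper bounds concern a modified multisplitting and do not count the coarse work. The lower bounds do not cover Gauss–Seidel sweeps in the natural ordering. Extending them to that case, and measuring parallel running times, remain open.

## References

Alaoui AE, Mahoney MW (2015) Fast randomized kernel ridge regression with statistical guarantees. Adv. Neural Inf. Process. Syst. 28

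arXiv:2612.49630. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization

Avena L, Gaudillière A (2018) Two applications of random spanning forests. J. Theor. Probab. 31:1975–2004

Badea L, Tai X-C, Wang J (2003) Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. SIAM J. Numer. Anal. 41:1052–1073

Bai Z-Z (2010) Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. 17:917–933

Bai Z-Z, Zhang L-L (2013) Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. 20:425–439

Berman A, Plemmons RJ (1994) Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia

Bridson R, Greif C (2006) A multipreconditioned conjugate gradient algorithm. SIAM J. Matrix Anal. Appl. 27:1056–1068

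Cohen MB, Mądry A, Tsipras D, Vladu A (2017) Matrix scaling and balancing via box constrained Newton's method and interior point methods. Proc. 58th IEEE FOCS

Cottle RW, Pang J-S, Stone RE (1992) The Linear Complementarity Problem. Academic Press, San Diego

Cryer CW (1971) The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9:385–392

Gratton S, Mouffe M, Toint PL, Weber-Mendonça M (2008) A recursive $\ell_\infty$-trust-region method for bound-constrained nonlinear optimization. IMA J. Numer. Anal. 28:827–861

Kumar B, Sengar AKS, Deepmala (2026) Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948

Nesterov Y (2004) Introductory Lectures on Convex Optimization. Kluwer, Boston

Park J (2020) Accelerated additive Schwarz methods for convex optimization with adaptive restart. arXiv:2011.02695

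Ries M, Trottenberg U, Winter G (1983) A note on MGR methods. Linear Algebra Appl. 49:1–26

Tai X-C (2003) Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer. Math. 93:755–786

Vladu A (2025) Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619

Yang H, Cai X-C (2011) Parallel two-grid semismooth Newton-Krylov-Schwarz method for nonlinear complementarity problems. J. Sci. Comput. 47:258–280

Young DM (1971) Iterative Solution of Large Linear Systems. Academic Press, New York

Zhang L-L (2015) Two-step modulus-based synchronous multisplitting iteration methods for linear complementarity problems. J. Comput. Math. 33:100–112

Zhang Y, Guo W, Zheng H, Vong S (2024) A relaxed two-step modulus-based matrix synchronous multisplitting iteration method for linear complementarity problems. Comput. Appl. Math. 43:33
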